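\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\si}{\sigma}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Extremal Environments for the Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider all Random Energy Models whose energies are rescaled copies of
one fixed random variable and whose free energy is that of the double
exponential model, the Gaussian model, or another member of Jana's family.
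For $\be>\be_c$, the probability that two replicas differ, averaged over the
number of spins, is asymptotically at least $\kappa\be_c/\be$, with an
explicit constant $\kappa\approx1-1.016\times10^{-9}$. For $\be\ge2\be_c$ we
construct an environment that attains this bound. If one averages
logarithmically over all numbers of configurations instead, the
Poisson-Dirichlet value is the largest possible for the expected sum of the
$k$-th powers of the Gibbs weights when $1<k\le3$, and for no $k>3$.
\end{abstract}

\section{Introduction}

Jana$^{\cite{J}}$ computed the free energy of the Random Energy
Model$^{\cite{D}}$ (REM) for a family of environments indexed by $\al\ge1$.
For $\al=1$ the energies are double exponential, with a law free of $N$. He
showed that for $\be>\be_c$ the ranked Gibbs weights then converge to the
Poisson-Dirichlet law $PD(m,0)$ with $m=\be_c/\be$, as they do in the
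Gaussian$^{\cite{T}}$ case $\al=2$. In particular, two configurations drawn
from the Gibbs distribution differ with limiting probability $m$.

We ask how much of this follows from the free energy alone. We keep the
scaling of these models, $H_N=-N^{1-1/\al}\xi$ with the law of $\xi$ fixed,
and allow every law that gives the same free energy. The Poisson-Dirichlet
limit can then fail, but an inequality survives. On average over $N$, two
replicas differ with probability asymptotically at least $\kappa m$, where
\[
\kappa=\log2\,\Bigg(\int_0^1\Big(\sum_{j\in\Z}4^{j+v}e^{-2^{j+v}}\Big)^{1/2}dv\Bigg)^2,
\qquad 1.01\times10^{-9}<1-\kappa<1.02\times10^{-9}.
\]
The defect $1-\kappa$ is real. For each $\be>\be_c$ some environment gives a
limit strictly below $m$, and for each $\be\ge2\be_c$ some environment gives
exactly $\kappa m$ (Theorem 3.1). We do not determine the best constant for
$\be_c<\be<2\be_c$.

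The defect arises because the number of configurations is a power of two.
When all numbers of configurations are admitted, with logarithmic weights,
$PD(m,0)$ is exactly extremal for the moments of order $1<k\le3$. It is not
extremal for any real $k>3$. For large $k$ the optimum is asymptotic to
$(1/m-1)/\log k$, while the Poisson-Dirichlet value is of order $k^{-m}$
(Theorem 4.1).

The closest earlier work is that of Derrida and
Mottishaw$^{\cite{DM1,DM2}}$. They computed the overlaps for discrete
energies and for densities of states that are sums of exponentials. They
found that the usual replica calculation can give the right free energy and
the wrong overlaps. Our examples belong to their class of Poisson models with
complex exponents. The Laplace transform formulae from which we start appear
in their papers and, for two replicas, in Fuchs, Joffe and
Teugels$^{\cite{FJT}}$, who analyse them by regular variation. Stable limits
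for the partition function, under a regularity condition on the tail, are due
to Ben Arous, Bogachev and Molchanov$^{\cite{BBM}}$. As far as we know, the
extremal problem over all environments with a given free energy has not been
treated before.

\section{Free energy}

Fix $\al\ge1$ and write $L=\log2$. An {\em environment} is the law of a real
random variable $\xi$. It does not depend on $N$. With i.i.d.\ copies
$\xi(\si)$, $\si\in\{-1,1\}^N$, put
\[
H_N(\si)=-N^{1-1/\al}\xi(\si),\qquad Z_N(\be)=\sum_\si e^{-\be H_N(\si)}.
\]
Jana's models are those in which $\xi$ has density proportional to
$e^{-|x|^\al/\al}$. Let $x_*=(\al L)^{1/\al}$ and $\be_c=(\al L)^{1-1/\al}$.
His formula for the free energy can be written as
\[
f_\al(\be)=\max_{0\le x\le x_*}\Big(L-\frac{x^\al}{\al}+\be x\Big),
\]
which equals $\be x_*$ for $\be\ge\be_c$. Let $\cE_\al$ be the class of
environments with
\[
-\log\Pp(\xi>x)\sim x^\al/\al\qquad(x\to\infty).
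\]
This is exactly the class with free energy $f_\al$. The direct half of this
assertion is standard$^{\cite{E,J}}$.

\begin{Prop}
If $\xi\in\cE_\al$, then $\frac1N\log Z_N(\be)\to f_\al(\be)$ almost surely
for every $\be>0$. Conversely, if this convergence holds in probability for
every $\be>0$, then $\xi\in\cE_\al$.
\end{Prop}

\pf Let $\xi\in\cE_\al$. For $x\ge0$ the number $K_N(x)$ of $\si$ with
$-H_N(\si)>Nx$ is binomial with mean $e^{N(L-x^\al/\al)+o(N)}$. Apply the
Markov and Chebyshev inequalities and Borel-Cantelli. Almost surely,
$\frac1N\log K_N(x)\to L-x^\al/\al$ for rational $x\in[0,x_*)$, and
$K_N(x)=0$ eventually for rational $x>x_*$. Configurations with $H_N\ge0$
contribute at most $2^N$ to $Z_N$. Cutting the positive values of $-H_N/N$
into short intervals gives the limit $f_\al(\be)$.

For the converse put $M_N=\max_\si(-H_N(\si))$. Since
$\be M_N\le\log Z_N(\be)\le\be M_N+NL$ and $\be$ may be arbitrarily large,
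$M_N/N\to x_*$ in probability. Thus $2^N\Pp(\xi>N^{1/\al}x)$ tends to $\infty$
for $x<x_*$ and to $0$ for $x>x_*$. As $L=x_*^\al/\al$ and the tail is
monotone, $\xi\in\cE_\al$. \eop

\section{Gibbs' Distribution}

From now on $\be>\be_c$ is fixed and $m=\be_c/\be\in(0,1)$. For $k>1$, $b>0$
and $n\ge2$ put
\[
Y_k(n,b)=\E\,\frac{\sum_{i\le n}e^{kb\xi_i}}{\big(\sum_{i\le n}e^{b\xi_i}\big)^k},
\qquad b(t)=\frac{(\al t)^{1-1/\al}}{m},\qquad Y_k(n)=Y_k(n,b(\log n)).
\]
Since $b(NL)=\be N^{1-1/\al}$, we have $Y_k(2^N)=\E\sum_\si G_N(\si)^k$, where
$G_N$ is the Gibbs distribution. So $1-Y_2(2^N)$ is the probability that two
replicas differ. For $PD(m,0)$ the expected sum of the $k$-th powers of the
weights is$^{\cite{DM2}}$
\[
y_k(m)=\frac{\Gamma(k-m)}{\Gamma(k)\Gamma(1-m)},\qquad y_2(m)=1-m .
\]

Clearly $Y_k(n,b)$ is non-increasing in $k$. It is non-decreasing in $b$.
Indeed, the logarithmic derivative in $b$ of the ratio above is
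$k(\ell'(kb)-\ell'(b))$, where $\ell(b)=\log\sum e^{b\xi_i}$ is convex.

Let $\nu$ be a non-zero measure on $(0,\infty)$ with
$\int\min(1,w)\,d\nu<\infty$. For $u>0$ and $k\ge1$ define
\[
\Phi(u)=\int(1-e^{-uw})\,d\nu(w),\qquad
A_k(u)=\frac{1}{\Gamma(k)\Phi(u)}\int(uw)^ke^{-uw}\,d\nu(w).
\]
As $y^k/(e^y-1)$ is bounded on $(0,\infty)$, $A_k$ is bounded by a constant
depending only on $k$. Also $A_1=u\Phi'/\Phi\in(0,1]$. If $\nu$ is the law of
$e^{b\xi}$, the identity $\Gamma(k)S^{-k}=\int_0^\infty u^{k-1}e^{-uS}du$ gives
\begin{equation}\label{iid}
Y_k(n,b)=n\int_0^\infty A_k\,\Phi\,(1-\Phi)^{n-1}\,\frac{du}{u}.
\end{equation}
If instead $\nu$ has infinite mass, let $(J_i)$ be a Poisson process with
intensity $e^r\nu$. The same identity and Mecke's formula give
\begin{equation}\label{poi}
\Pi_k(r):=\E\,\frac{\sum J_i^k}{(\sum J_i)^k}
=\int_0^\infty A_k\,e^r\Phi\,\exp(-e^r\Phi)\,\frac{du}{u}.
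\end{equation}
We call these the sample case and the Poisson case.

Let $\nu_t$ be the law of $e^{b(t)\xi}$, with corresponding function $\Phi_t$.
Put
\[
x_\la=\frac{\al t\la^{1/\al}}{m}\quad(\la>0),\qquad
m_\la=\frac{(1-\la)t}{x_1-x_\la}=\frac{m(1-\la)}{\al(1-\la^{1/\al})}\quad(0<\la<1).
\]
Then $0<m_\la\le m$, and $m_\la\to m$ as $\la\uparrow1$. Our bounds use the
assumption $\xi\in\cE_\al$ only through the next estimate.

\begin{Prop}
If $\xi\in\cE_\al$ and $0<\la<1/m$, then
$\Phi_t(e^{-x_\la})=e^{-\la t+o(t)}$ as $t\to\infty$.
\end{Prop}

\pf Put $b=b(t)$ and $z=(\al\la t)^{1/\al}$, so that $bz=x_\la$. Up to a
factor in $[1-e^{-1},1]$, $\Phi_t(e^{-x_\la})$ equals
\[
\E\min(1,e^{b(\xi-z)})=\int_{-\infty}^z be^{b(y-z)}\,\Pp(\xi>y)\,dy .
\]
This is at least $\Pp(\xi>z)=e^{-\la t+o(t)}$. For the upper bound,
$\Pp(\xi>y)\le\exp(-y_+^\al/\al+o(t))$ uniformly in $y\le z$. By convexity
$y_+^\al/\al\ge\la t+z^{\al-1}(y-z)$, and $z^{\al-1}=qb$ with
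$q=m\la^{1-1/\al}<1$. So the integral is at most $e^{-\la t+o(t)}/(1-q)$. \eop

Put $\Psi=-\log(1-\Phi)$ in the sample case and $\Psi=\Phi$ in the Poisson
case. In both cases $\Psi$ is a smooth concave increasing bijection of
$(0,\infty)$. Define functions on $\R$ by
\[
\Psi(e^{-\chi(s)})=e^{-s},\qquad a(s)=1/\chi'(s),\qquad g(v)=\exp(2v-e^v).
\]
Thus $a(s)$ is the value of $u\Psi'(u)/\Psi(u)$ at $u=e^{-\chi(s)}$, and
$0<a\le1$.

\begin{Prop}
In the sample case and the Poisson case respectively,
\[
1-Y_2(n,b)=\Big(1-\frac1n\Big)\int_\R a(s)g(\log n-s)\,ds,\qquad
1-\Pi_2(r)=\int_\R a(s)g(r-s)\,ds .
\]
\end{Prop}

\pf Sum over ordered pairs of distinct points and use
$S^{-2}=\int_0^\infty ue^{-uS}du$. This gives
\[
1-Y_2(n,b)=n(n-1)\int_0^\infty(u\Psi')^2e^{-n\Psi}\frac{du}{u},\qquad
1-\Pi_2(r)=e^{2r}\int_0^\infty(u\Psi')^2e^{-e^r\Psi}\frac{du}{u}.
\]
Substitute $u=e^{-\chi(s)}$, for which $u\Psi'=ae^{-s}$ and $|du/u|=ds/a$. \eop

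We now describe the source of our examples. Call a non-zero locally finite
measure $\Lambda$ on $\R$ {\em periodic with period $D>0$} if
$\Lambda(B+D)=e^{-D}\Lambda(B)$ for all Borel sets $B$. Its image $\nu$ under
$y\mapsto e^{y/m}$ is the L\'evy measure of a semistable law and falls under
the Poisson case. We attach $\Phi$, $A_k$ and $\Pi_k$ to $\Lambda$ through this
$\nu$. The next proof uses the truncation of Talagrand$^{\cite{T}}$, also used
by Jana$^{\cite{J}}$.

\begin{Prop}
Let $\Lambda$ have period $D$ and let $k>1$. Then $\Pi_k$ is continuous and
$D$-periodic, with mean value
\begin{equation}\label{mean}
\frac1D\int_1^{e^{D/m}}A_k(u)\,\frac{du}{u}.
\end{equation}
There is an environment in $\cE_\al$ with $Y_k(n)-\Pi_k(\log n)\to0$ as
$n\to\infty$. It has a density if $\Lambda$ has one.
\end{Prop}

\pf We have $\Phi(ue^{D/m})=e^D\Phi(u)$ and $A_k(ue^{D/m})=A_k(u)$. So
(\ref{poi}) gives periodicity, and continuity by dominated convergence. Split
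the integral in (\ref{poi}) at the points $e^{jD/m}$, $j\in\Z$, and integrate
over $r\in[0,D]$. Since $\int_\R e^r\Phi\exp(-e^r\Phi)\,dr=1$, we get
(\ref{mean}).

Choose $K>0$ with $\Lambda(K,\infty)\le1$. Let the law of $X$ agree with
$\Lambda$ on $(K,\infty)$, the remaining mass being uniform on $[0,K]$. Then
$e^y\Pp(X>y)$ is bounded away from $0$ and $\infty$ for $y\ge0$. Hence
$\xi=(\al X)^{1/\al}$ belongs to $\cE_\al$.

Write $\log n=\tau+r_n$ with $\tau\in D\Z$ and $0\le r_n<D$. It is enough to
show $Y_k(n)\to\Pi_k(r)$ along any subsequence on which $r_n\to r$. The points
$V_i=X_i-\tau$, $i\le n$, have mean measure $e^{r_n}\Lambda$ on
$(K-\tau,\infty)$. So on each half line $(-R,\infty)$ they converge in total
variation to a Poisson process with intensity $e^r\Lambda$. Up to a common
factor, the weights $e^{b(\log n)\xi_i}$ are $e^{\phi_n(V_i)}$, where
\[
\phi_n(0)=0,\qquad \phi_n'(y)=\frac1m\Big(\frac{\log n}{\tau+y}\Big)^{1-1/\al}.
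\]
Thus $\phi_n(y)\to y/m$ locally uniformly, and $\phi_n(y)\le y/m$ for
$-\tau\le y\le0$. The expected total weight of the points $V_i\le-R$ is
therefore at most
\[
e^D\int_{y\le-R}e^{y/m}\,d\Lambda(y)+ne^{(K-\tau)/m}.
\]
As $m<1$, this tends to $0$ when $n\to\infty$ and then $R\to\infty$. These
weights are at most one, so the same bound holds for their $k$-th powers.
Hence the sum of all weights and the sum of their $k$-th powers converge
jointly in law to $(\sum J_i,\sum J_i^k)$. Since $\sum J_i>0$ and the ratio
defining $Y_k$ lies in $[0,1]$, the claim follows. \eop

Periodic measures with a prescribed $\Phi$ are found from the Gamma integral
\begin{equation}\label{gam}
\int_\R\big(1-\exp(-ue^{y/m})\big)\frac{e^{-zy}}{\Gamma(1-mz)}\,dy
=\frac{u^{mz}}{z},\qquad {\rm Re}\,z=1 .
\end{equation}
For example, fix $\eta>0$ and $\varphi\in\R$, and combine $z=1$ with
$z=1\pm i\eta$. For all small $\ep$ the resulting density is positive. We get
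a measure $\Lambda$ of period $2\pi/\eta$ with
\begin{equation}\label{pert}
\Phi(e^{-v/m})=e^{-v}\big(1+\ep\cos(\eta v+\varphi)\big).
\end{equation}

Summing Proposition 3.2 over $n=2^N$ leads to the $L$-periodic function
\[
p(s)=L\sum_{j\in\Z}g(jL-s)=\sum_{j\in\Z}\Gamma(2+ij\om)e^{ij\om s},
\qquad \om=\frac{2\pi}{L}.
\]
The second expression is its Fourier series. Such nearly constant functions
are familiar from the analysis of algorithms$^{\cite{FGD}}$. The function $p$
has mean one, and the constant of the Introduction is
\[
\kappa=\Big(\frac1L\int_0^L\sqrt{p(s)}\,ds\Big)^2 .
\]
If $\Lambda$ has period $L$, then $a$ is $L$-periodic. By Propositions 3.2 and
3.3, the corresponding environment satisfies
\begin{equation}\label{lim}
\lim_{N\to\infty}\big(1-Y_2(2^N)\big)=1-\Pi_2(0)=\frac1L\int_0^La(s)p(s)\,ds .
\end{equation}
As $1/a$ has mean $1/m$, the smallest value would be obtained with $a$
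proportional to $p^{-1/2}$. We have to show that this $a$ comes from a
positive measure.

\begin{Prop}
If $m\le\frac12$, there is a measure $\Lambda$ of period $L$, with a positive
density, for which $a=m\sqrt{\kappa/p}$.
\end{Prop}

\pf Let $\theta$ be the $L$-periodic function of mean zero with
$\theta'=\sqrt{p/\kappa}-1$. Then $h(s)=s+\theta(s)$ is an increasing
diffeomorphism of $\R$. For $j\in\Z$ put
\[
z_j=1-ij\om,\qquad
d_j=\frac1L\int_0^Le^{-s+z_jh(s)}ds=\frac1L\int_0^Le^{-ij\om s+z_j\theta(s)}ds .
\]
Then $d_{-j}=\overline{d_j}$, and $d_0\ge1$ by Jensen's inequality. The
Appendix shows that
\begin{equation}\label{num}
\sum_{j\ne0}|d_j|\,e^{\pi|j|\om/4}<0.6 .
\end{equation}
Since $1-m\ge\frac12$, the product formula for the Gamma function gives, for
real $v$,
\[
\frac{\Gamma(1-m)^2}{|\Gamma(1-m+iv)|^2}
=\prod_{l\ge0}\Big(1+\frac{v^2}{(l+1-m)^2}\Big)\le\cosh\pi v\le e^{\pi|v|}.
\]
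With $v=mj\om$ this yields $\Gamma(1-m)/|\Gamma(1-mz_j)|\le e^{\pi|j|\om/4}$.
By (\ref{num}), the series
\[
\frac{d\Lambda}{dy}=\sum_{j\in\Z}d_j\,\frac{e^{-z_jy}}{\Gamma(1-mz_j)}
\]
converges absolutely, is real, and is at least $0.4\,e^{-y}/\Gamma(1-m)$. It
defines a measure of period $L$. Integrating term by term with (\ref{gam}),
\[
\Phi(e^{-v/m})=e^{-v}\sum_{j\in\Z}\frac{d_j}{z_j}\,e^{ij\om v}.
\]
On the other hand, $\exp(v-h^{-1}(v))$ is smooth and $L$-periodic. Its $j$-th
Fourier coefficient is
\[
\frac1L\int_0^Le^{-s}e^{z_jh(s)}h'(s)\,ds=\frac{d_j}{z_j}.
\]
Here we put $v=h(s)$ and integrated by parts; the boundary terms cancel by
periodicity. Therefore $\Phi(e^{-h(s)/m})=e^{-s}$. That is, $\chi=h/m$ and
$a=m/h'=m\sqrt{\kappa/p}$. \eop

\begin{theorem}
Let $\al\ge1$ and $\be>\be_c$.

\noindent{\rm(a)} For every environment in $\cE_\al$,
\[
\liminf_{M\to\infty}\frac1M\sum_{N=1}^M\Big(1-\E\sum_\si G_N(\si)^2\Big)
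\ge\kappa\,\frac{\be_c}{\be}.
\]
{\rm(b)} If $\be\ge2\be_c$, there is an environment in $\cE_\al$ for which
$1-\E\sum_\si G_N(\si)^2$ converges to $\kappa\be_c/\be$.

\noindent{\rm(c)} For every $\be>\be_c$, there is an environment in $\cE_\al$
for which it converges to a limit strictly less than $\be_c/\be$.

The environments in {\rm(b)} and {\rm(c)} have densities and depend on $\be$.
\end{theorem}

\pf (a) Fix $0<\la<1$ and let $t\to\infty$. Below, $\sum'$ runs over the $N$
with $\la t<NL\le t$, and $a,\chi$ belong to $\nu_t$. For these $N$,
monotonicity in $b$ gives $Y_2(2^N)\le Y_2(2^N,b(t))$. Since
$g(v)\le Ce^{-|v|}$, for all real $s$ we have
\[
\Big|L{\sum}'g(NL-s)-p(s)\mathbf{1}_{[\la t,t]}(s)\Big|
\le C'\big(e^{-|s-\la t|}+e^{-|s-t|}\big).
\]
Proposition 3.2, the bound $a\le1$ and the Cauchy-Schwarz inequality now give
\begin{equation}\label{cs}
L{\sum}'\big(1-Y_2(2^N)\big)\ge\int_{\la t}^tap\,ds-O(1)
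\ge\frac{\big(\int_{\la t}^t\sqrt p\,ds\big)^2}{\int_{\la t}^ta^{-1}ds}-O(1).
\end{equation}
The numerator is $(\sqrt\kappa(1-\la)t+O(1))^2$. The denominator is
$\chi(t)-\chi(\la t)$. This equals $x_1-x_\la+o(t)$ by Proposition 3.1,
because $\Psi$ is monotone and $\Psi/\Phi\to1$ as $\Phi\to0$. So the average
of $1-Y_2(2^N)$ over the window $\la t<NL\le t$ has lower limit at least
$\kappa m_\la$.

For fixed $J$, the interval $(\la^Jt,t]$ is a union of $J$ such windows, and
all terms lie in $[0,1]$. Letting $J\to\infty$, the same bound holds for the
average over $(0,t]$. Finally let $\la\uparrow1$.

(b) Insert Proposition 3.4 in (\ref{lim}). The limit is
$m\sqrt\kappa\cdot\frac1L\int_0^L\sqrt p\,ds=\kappa m$.

(c) Use (\ref{pert}) with $\eta=\om$. Write $f(v)=\cos(\om v+\varphi)$ and
$F=1+\ep f$. At $s=v-\log F(v)$ we have $\chi=v/m$ and $a=m(1-F'/F)$. So the
limit in (\ref{lim}) is
\[
\frac mL\int_0^L\Big(1-\frac{F'}{F}\Big)^2p(v-\log F)\,dv
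=m+\frac{m\ep}{L}\int_0^Lfp'\,dv+O(\ep^2),
\]
where we used $\int_0^Lf'p=-\int_0^Lfp'$. Since $\Gamma(2+i\om)\ne0$, we can
choose $\varphi$ to make the last integral negative. Take $\ep>0$ small. \eop

\noindent{\bf Remark 3.1} Some restriction on $\be$ is necessary in (b). In
(\ref{cs}) use $ap\ge p-(1-a)\max p$ and
$\int_{\la t}^ta\,ds\ge(1-\la)^2t^2/\int_{\la t}^ta^{-1}ds$. It follows that the
averages of $Y_2(2^N)$ have upper limit at most $(1-m)\max p$. For $m$ close
enough to $1$, this is less than $1-\kappa m$.\medskip

\noindent{\bf Remark 3.2} There is no non-trivial bound in the opposite
direction, and the average over $N$ cannot be dropped. Let $X$ take the values
$j^2L$, $j\ge0$, with $\Pp(X\ge j^2L)=2^{-j^2}$. Then
$\xi=(\al X)^{1/\al}\in\cE_\al$. For
$j^2+\sqrt j\le N\le(j+1)^2-\sqrt j$, the number of ground states tends to
infinity in probability. These $N$ have density one, so the averages of
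$Y_2(2^N)$ tend to $0$.

For $N=j^2$, with probability tending to $1/e$ there is exactly one
configuration with $X\ge NL$. Relative to it, the configurations with $X<NL$
have expected total weight at most $\sum_{i<j}2^{-(1/m-1)(j^2-i^2)}\to0$. This
uses the bound $\phi_n(y)\le y/m$ from the proof of Proposition 3.3. So
$\limsup Y_2(2^N)\ge1/e$, which exceeds $1-\kappa m$ when $m\ge2/3$.

\section{Higher moments}

We now admit every number $n$ of configurations, which removes the function
$p$ from the problem. Define
\[
U_k=\sup_{\xi\in\cE_\al}\ \limsup_{t\to\infty}\ \frac1t\sum_{2\le n\le e^t}\frac{Y_k(n)}{n}.
\]
For the environments of Proposition 3.3, the average on the right converges to
(\ref{mean}). Put
\[
P_k(z)=\frac{z\,\Gamma(k-z)}{\Gamma(k)\Gamma(1-z)},\qquad 0<{\rm Re}\,z<1,
\]
so that $P_k(m)=my_k(m)$. A term $zw^{-z-1}dw/\Gamma(1-z)$ in $\nu$ contributes
$u^z$ to $\Phi$ and $P_k(z)u^z$ to $A_k\Phi$. For a function $f$ on $(0,\infty)$
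and an interval $I$, write $\av f=|I|^{-1}\int_If(e^{-x})\,dx$.

\begin{Prop}
Let $\xi\in\cE_\al$, $0<\la<1$, $\nu=\nu_t$ and $I=[x_\la,x_1]$. As
$t\to\infty$, we have $\av{A_1}\to m_\la$ and, for each $k>1$,
\[
\frac1{(1-\la)t}\sum_{e^{\la t}<n\le e^t}\frac{Y_k(n,b(t))}{n}
=\frac{\av{A_k}}{m_\la}+o(1).
\]
\end{Prop}

\pf Since $A_1(e^{-x})=-\frac{d}{dx}\log\Phi_t(e^{-x})$, the first claim follows
from Proposition 3.1. Put $n_1=\lfloor e^{\la t}\rfloor$ and
$n_2=\lfloor e^t\rfloor$. By (\ref{iid}), the sum equals
\[
\int_\R A_k\Delta\,dx,\qquad \Delta=(1-\Phi_t)^{n_1}-(1-\Phi_t)^{n_2},
\]
all functions being evaluated at $e^{-x}$. A Gamma variable of shape $k\ge1$
is stochastically larger than a standard exponential one. Hence
\begin{equation}\label{tail}
\int_0^uA_k(v)\Phi_t(v)\,\frac{dv}{v}\le\Phi_t(u)\le1 .
\end{equation}

Fix a small $\de>0$ and apply Proposition 3.1 at $\la\pm\de$ and $1\pm\de$. On
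$[x_{\la+\de},x_{1-\de}]$ we get $\Delta\to1$ uniformly. For $x>x_{1+\de}$ use
$\Delta\le n_2\Phi_t$. By (\ref{tail}), this range contributes at most
$n_2\Phi_t(e^{-x_{1+\de}})\to0$. For $x<x_{\la-\de}$ use
$\Delta\le\Phi_te^{-n_1q}/q$, where
$q=\Phi_t(e^{-x_{\la-\de}})=e^{-(\la-\de)t+o(t)}$. By (\ref{tail}), this range
contributes at most $e^{-n_1q}/q\to0$.

The two remaining intervals have length $O(\de t)$, and $A_k$ and $\Delta$ are
bounded. Letting $\de\to0$, the sum is $|I|\av{A_k}+o(t)$. Finally
$|I|=(1-\la)t/m_\la$. \eop

\begin{Prop}
Consider any sequence of measures $\nu$ and intervals $I$ along which
$|I|\to\infty$ and $\av{A_1}\to\mu\in(0,1)$. Then
$\limsup\av{A_k}\le P_k(\mu)$ for every real $k\in(1,3]$.
\end{Prop}

\pf Write $A=A_1$ and $\partial=u\,d/du$. Differentiation gives
$\partial A_j=jA_j-jA_{j+1}-AA_j$. Hence
\[
A_2=A(1-A)-\partial A,\qquad
2A_3=A(1-A)(2-A)-\partial\big(2A-\tfrac12A^2+A_2\big).
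\]
The functions under $\partial$ are uniformly bounded, so
\begin{equation}\label{two}
\av{A_2}=\av{P_2(A)}+o(1),\qquad \av{A_3}=\av{P_3(A)}+o(1).
\end{equation}
The polynomials $P_2(z)=z(1-z)$ and $P_3(z)=\frac12z(1-z)(2-z)$ are concave on
$[0,1]$. Jensen's inequality settles $k=2$ and $k=3$.

For the other values of $k$, fix $v>0$, put $\ell=\log(1+v)$, and let
\[
R_v(u)=\frac{\Phi((1+v)u)}{\Phi(u)}=\exp\int_0^\ell A(ue^r)\,dr .
\]
Apply Jensen's inequality in two ways: to the average over $I$, and to the
average over $r\in[0,\ell]$. A shift of $I$ by at most $\ell$ changes the
average of a uniformly bounded function by $o(1)$. We obtain
\begin{equation}\label{jen}
(1+v)^\mu-o(1)\le\av{R_v}\le\av{(1+v)^A}+o(1).
\end{equation}

Suppose $1<k<2$. By scaling,
$y^k/\Gamma(k)=c_k\int_0^\infty(e^{-vy}-1+vy)v^{-k-1}dv$ with $c_k>0$. Multiply
by $e^{-y}$, put $y=uw$, and integrate against $\nu$. This gives
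\begin{equation}\label{frac}
A_k=c_k\int_0^\infty B_v\,v^{-k-1}dv,
\end{equation}
where $B_v=1+vA-R_v$ and $0\le B_v\le C\min(v,v^2)$, with $C$ absolute. By the
left half of (\ref{jen}),
\[
\limsup\av{B_v}\le Q_v(\mu),\qquad Q_v(z)=1+vz-(1+v)^z .
\]

Suppose $2<k<3$. Use the kernel $1-vy+\frac12v^2y^2-e^{-vy}\ge0$ instead. We get
(\ref{frac}) with another $c_k>0$, with
$B_v=R_v-1-vA+\frac12v^2A_2$, and with $0\le B_v\le C\min(v^2,v^3)$. By
(\ref{two}) and the right half of (\ref{jen}),
\[
\av{B_v}\le\av{Q_v(A)}+o(1),\qquad Q_v(z)=(1+v)^z-1-vz+\tfrac12v^2z(1-z).
\]
On $[0,1]$ we have $Q_v''\le(1+v)\ell^2-v^2\le0$, because
$\ell\le2\sinh(\ell/2)=v/\sqrt{1+v}$. So again $\limsup\av{B_v}\le Q_v(\mu)$.

In both cases the bound on $B_v$ is integrable against $v^{-k-1}dv$. Fatou's
lemma gives
\[
\limsup\av{A_k}\le c_k\int_0^\infty Q_v(\mu)\,v^{-k-1}dv .
\]
To evaluate this, apply (\ref{frac}) to the measure with $\Phi(u)=u^\mu$. For
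that measure $B_v\equiv Q_v(\mu)$ and $A_k\equiv P_k(\mu)$. \eop

\begin{theorem}
Let $\al\ge1$, $\be>\be_c$ and $m=\be_c/\be$. For real $k>1$,
\[
\begin{array}{ll}
U_k=y_k(m)&\mbox{ if }k\le3,\\[.5ex]
U_k>y_k(m)&\mbox{ if }k>3.
\end{array}
\]
Moreover, $U_k\log k\to\be/\be_c-1$ as $k\to\infty$.
\end{theorem}

\pf Let $1<k\le3$. For $n\le e^t$ we have $Y_k(n)\le Y_k(n,b(t))$. By
Propositions 4.1 and 4.2, the logarithmic average of $Y_k(n)$ over the window
$\la t<\log n\le t$ has upper limit at most $P_k(m_\la)/m_\la=y_k(m_\la)$. Join
windows and let $\la\uparrow1$, as in Theorem 3.1. This gives $U_k\le y_k(m)$.
Equality follows from Proposition 3.3 with $d\Lambda=e^{-y}dy$, for which
$A_k\equiv P_k(m)$.

Let $k>3$. The function $\tau\mapsto P_k(m+i\tau)$ has no real zeros and is
positive at $0$. By Stirling's formula, its continuous argument tends to
\[
\frac\pi2-(k-1)\frac\pi2<-\frac\pi2
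\]
as $\tau\to\infty$. So $P_k(m+i\tau)=ic$ for some $\tau>0$ and some real $c$.
By (\ref{pert}) with $\eta=\tau/m$ and $\varphi=0$, for small $\ep>0$ there is a
periodic measure with $\Phi(u)=u^m(1+\ep\cos(\tau\log u))$. For this measure,
\[
A_k(u)=\frac{P_k(m)-\ep c\sin(\tau\log u)}{1+\ep\cos(\tau\log u)} .
\]
The sine term has mean zero by symmetry. Hence (\ref{mean}) equals
$y_k(m)/\sqrt{1-\ep^2}$, and $U_k>y_k(m)$.

It remains to let $k\to\infty$. The exponential series gives
$\sum_{j\ge1}A_j/j=1$. Also $Y_k(n)\le Y_j(n,b(t))$ for $n\le e^t$ and integers
$2\le j\le k$. Multiply by $1/j$, sum over these $j$, and apply Proposition
4.1. After joining windows and letting $\la\uparrow1$, we obtain
\[
U_k\sum_{2\le j\le k}\frac1j\le\frac1m-1 .
\]

For the matching example take $\Lambda=\sum_{j\in\Z}e^{-jD}\de_{jD}$, where
$e^{(1/m-1)D}=k\log k$. Uniformly for $1\le u\le2k$,
\[
\Phi(u)\le\frac1{1-e^{-D}}+\frac{u}{k\log k-1}=1+o(1).
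\]
The atom $j=0$ gives $A_k\Phi\ge u^ke^{-u}/\Gamma(k)$, and $e^{D/m}\ge2k$ for
large $k$. By (\ref{mean}),
\[
U_k\ge\frac{1-o(1)}{D}\int_1^{2k}\frac{u^{k-1}e^{-u}}{\Gamma(k)}\,du
=\frac{1/m-1-o(1)}{\log k}.
\]
\eop

\noindent{\bf Remark 4.1} The theorem yields a lower bound on the entropy of
the frozen phase. Let $S(n)$ be the expected Shannon entropy of the Gibbs
weights of $n$ configurations. Since $-\log w\ge(1-w^{k-1})/(k-1)$, we have
$S(n)\ge(1-Y_k(n))/(k-1)$. Apply Theorem 4.1 and let $k\downarrow1$. For every
environment in $\cE_\al$ and every $\be>\be_c$,
\[
\liminf_{t\to\infty}\frac1t\sum_{2\le n\le e^t}\frac{S(n)}{n}
\ge\psi(1)-\psi(1-m),\qquad\psi=\Gamma'/\Gamma .
\]
The right side is the mean entropy of $PD(m,0)$.

\section*{Appendix}

\noindent{\bf Proposition:} {\em The bound {\rm(\ref{num})} holds, and
$1.01\times10^{-9}<1-\kappa<1.02\times10^{-9}$.}\medskip

\pf For $j\ge1$ put $\gamma_j=|\Gamma(2+ij\om)|$. By the reflection formula,
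\[
\gamma_j^2=(1+j^2\om^2)\frac{\pi j\om}{\sinh\pi j\om},
\qquad\mbox{so}\qquad
\frac{\gamma_{j+1}}{\gamma_j}\le\sqrt8\,e^{-\pi\om/2}.
\]
From $\om=9.06472\ldots$ one finds
\[
4.50\times10^{-5}<\gamma_1<4.51\times10^{-5},\qquad 2\cosh\om<8650,\qquad
\sqrt8\,e^{-(\pi/2-1)\om}<0.017 .
\]

On the real line $|p-1|\le2\sum\gamma_j<10^{-4}$. The mean of $p-1$ is zero and
the mean of $(p-1)^2$ is $2\sum\gamma_j^2$. For $|x|\le10^{-4}$ we have
$|\sqrt{1+x}-1-x/2+x^2/8|\le|x|^3/8$. It follows that $1-\kappa$ equals
$\gamma_1^2/2$ up to a relative error less than $2\times10^{-4}$. This gives the
bounds on $\kappa$.

The Fourier series extends $p$ analytically to $|{\rm Im}\,s|<\pi/2$. For
$|{\rm Im}\,s|\le1$,
\[
|p(s)-1|\le\sum_{j\ge1}2\gamma_j\cosh j\om
\le\frac{4.51\times10^{-5}\times8650}{1-0.017}<0.4 .
\]
So $\sqrt p$ and $\theta$ are analytic and $L$-periodic near this closed strip.
On the strip $|\sqrt p-1|\le1-\sqrt{0.6}<0.226$, and hence $|\theta'|<0.23$. By
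Cauchy's theorem, $\theta$ has mean zero on each horizontal line of the strip.
Therefore
\[
|\theta(s)|\le\frac1L\int_{-L/2}^{L/2}|\theta(s)-\theta(s+v)|\,dv
\le0.23\,\frac L4<0.04 .
\]
For $j\ge1$, move the integral defining $d_j$ to the line ${\rm Im}\,s=-1$.
There $|e^{-ij\om s}|=e^{-j\om}$. Since $|z_j|\le1+j\om$, we get
$|d_{\pm j}|\le e^{0.04}e^{-0.96j\om}$. Finally $e^{-(0.96-\pi/4)\om}<0.21$, so
\[
\sum_{j\ne0}|d_j|\,e^{\pi|j|\om/4}\le2e^{0.04}\,\frac{0.21}{0.79}<0.6 .
\]
\eop

\end{document}
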